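# Self-control and the Sharpe ratio: existence, uniqueness and a sharp threshold in periodic portfolio selection with present bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sophisticated agent with present bias trades in a Black–Scholes market and is rewarded at fixed dates. We study the game between the agent's successive selves without assuming scale invariance, and we allow strategies to have memory. Rewards are continuous, non-decreasing in terminal wealth, subject to power-type bounds, and of positive one-period value. A pure stationary Markov equilibrium then exists under every discount function with decreasing impatience that satisfies a summability condition. Under quasi-hyperbolic discounting, suppose also that the reward is homogeneous or a suitable difference of concave functions. If the bias $1-\beta$ is below an explicit bound, this is the only equilibrium among all strategies that depend on the entire record of past wealth. For S-shaped power utility, under a non-degeneracy condition that holds when the benchmark is the risk-free return, we find the exact threshold as the per-period Sharpe ratio $s$ tends to zero. If $(1-\beta)/s$ has a finite limit, the equilibrium is eventually unique when that limit is below an explicit constant $\kappa^*$, and there is a continuum of equilibria when it is above. In the S-shaped model with positive one-period value, strategies that also use past stock returns give a continuum for every $\beta\in(0,1)$.

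**Keywords:** portfolio selection, present bias, time-inconsistency, non-concave utility, subgame perfect equilibrium, personal rules, uniqueness.

## 1 Introduction

An agent who foresees their own present bias may try to overcome it with a personal rule: behave well today, because a lapse would lead all later selves to behave badly [2]. In deterministic saving models such rules can be self-enforcing [5, 16], and even Markov equilibria are indeterminate [15]. A prediction drawn from one equilibrium is therefore convincing only if the others can be ruled out.

Hamaguchi and Tse [8] introduced present bias into the periodic portfolio model of Tse and Zheng [21], in which a manager receives an S-shaped utility from each period's performance. They constructed an equilibrium with identically distributed returns and showed that present bias changes risk taking. Their construction relies on the scaling of the power function, and their strategies react neither to wealth nor to past performance. They proved uniqueness among periodic strategies when the one-period value $A_{\rm myopic}$ is non-positive. They left the favorable case $A_{\rm myopic}>0$ open, and conjectured that in general there may be multiple equilibria. Other work on periodic evaluation adds factors, constraints or trading costs under exponential discounting [4, 22].

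Existence, regularity and uniqueness results for Markov equilibria of present-biased agents typically use noise that the agent cannot avoid, or a special transition law [3, 9, 10, 11]. Lotteries yield an equilibrium with continuous decision rules [6]. Our agent can hold a riskless portfolio or any non-negative claim within budget, so no noise is imposed on wealth. Nevertheless, the *price* of risk can eliminate personal rules.

We obtain four results, all for rewards that satisfy Assumption 1 below. For S-shaped power utility this is the favorable case. The last three results concern quasi-hyperbolic discounting.

1. **Existence without scaling** (Theorem 5.1). A pure stationary Markov equilibrium exists for every summable discount function with decreasing impatience, in the sense of Assumption 2. The reward need not be concave, smooth or homogeneous.
2. **Uniqueness with unlimited memory** (Theorem 5.2). For two broad classes of rewards, an explicit bound on $1-\beta$ leaves exactly one equilibrium among all strategies depending on past wealth. For homogeneous rewards the bound does not depend on the shape of the reward.
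3. **A sharp threshold** (Theorem 5.3). In the model of [8], under the non-degeneracy Assumption 3, uniqueness gives way to a continuum of equilibria at $1-\beta\sim\kappa^*s$ as $s\to0$. We give the equation for $\kappa^*$.
4. **Benchmarking enables self-control** (Theorem 5.4). In the model of [8], if past stock returns are remembered too, then for every $\beta\in(0,1)$ there is a continuum of equilibria that all selves prefer to a given periodic one.

The difficulty is that a personal rule can make the continuation value an arbitrary Borel function of wealth. A perturbation of size $\varepsilon$ typically moves the maximizer of a deterministic problem by $\sqrt\varepsilon$, which is why small threats can sustain themselves. Theorem 4.4 shows that, in a market with a risk premium, suitable expectations of the optimal wealth move only by $O(\varepsilon(1+1/s))$. Known stability results such as [12, 14] give continuity for concave utilities. Our proof integrates by parts against the Gaussian density in the dual variable, and a related device for convex functions appears in [7]. We also use concavification [18], self-generating sets of values [1], and the representation of discount weights as altruism toward later selves [13, 19].

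Section 2 sets up the model and Section 3 derives the equilibrium recursion. Section 4 studies one-period problems. The main results are in Section 5 and are discussed in Section 6. Section 7 concludes, and the appendix proves the sharp threshold.

## 2 The model

### 2.1 The economy

The interest rate is $r$, and the stock is a geometric Brownian motion with Sharpe ratio $\phi\ne0$. Performance is evaluated at the dates $i\tau$, $i\ge0$. The pricing kernel over one period is
$$Z=\exp(-r\tau-s^2/2+sN),\qquad s:=|\phi|\sqrt\tau,$$
where $N$ is a standard normal multiple of the Brownian increment. We write $\varphi$ for its density.

Let $\mathcal X(x)$ be the set of non-negative measurable functions $X$ of the period's Brownian increments with $\mathbb E[ZX]\le x$. As in [8, Section 3], we identify a one-period trading strategy starting from $x$ with its payoff in $\mathcal X(x)$.

Fix $\alpha\in(0,1)$ and put $p:=1/(1-\alpha)$ and $h:=\alpha r+\alpha p\phi^2/2$. Hölder's inequality and a Gaussian change of measure give, for Borel $\psi\geq0$,
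$$\mathbb E[X^\alpha\psi(N)]\le e^{h\tau}x^\alpha\,\|\psi(N-\alpha ps)\|_{L^p},\qquad X\in\mathcal X(x).\tag{2.1}$$
In particular, $\mathbb E[X^\alpha]\le e^{h\tau}x^\alpha$.

### 2.2 Periodic rewards

A period that starts with wealth $x$ and ends with wealth $y$ yields the reward $u(x,y)$.

**Assumption 1.** The function $u$ is continuous on $[0,\infty)^2$ and non-decreasing in $y$. There are $K,a_0>0$ such that, for all $x,y$,
$$|u(x,y)|\le K(x^\alpha+y^\alpha),\qquad \sup_{X\in\mathcal X(x)}\mathbb E[u(x,X)]\ge a_0x^\alpha .$$

The *S-shaped model* of [8] is $u(x,y)=U(y-\gamma x)$, where $U(z)=z^\alpha$ for $z\ge0$ and $U(z)=-k|z|^\alpha$ for $z<0$. We take $k,\gamma>0$. Here Assumption 1 is the condition $A_{\rm myopic}>0$, which holds whenever $\gamma\le e^{r\tau}$ [8, Remark 4.8].

### 2.3 Performance functional

Write $X_i$ for wealth at date $i\tau$. The self acting at that date maximizes $\mathbb E\sum_{j\ge0}D_j\,u(X_{i+j},X_{i+j+1})$.

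**Assumption 2.** The weights are positive, $D_0=1$, the ratio $D_{j+1}/D_j$ is non-decreasing, and $\sum_jD_je^{h\tau j}<\infty$.

Both assumptions are in force throughout. Except in Theorem 5.1, discounting is quasi-hyperbolic:
$$D_j=\beta\rho^j\quad(j\ge1),\qquad\beta\in(0,1),\qquad\rho=e^{-\delta\tau},\qquad q:=\rho e^{h\tau}<1.$$
This is the functional of [8], divided by $\rho$.

### 2.4 Strategies and equilibrium

**Definition 2.1.** A *track record* is a finite sequence $H=(x_0,\dots,x_i)$ of wealth levels. A *track-record strategy* assigns to each $H$ a payoff $X^H\in\mathcal X(x_i)$, jointly Borel in $H$ and the period's Brownian increments. It is *stationary Markov* if $X^H$ depends on $H$ only through $x_i$. It is *periodic* if $X^H=x_iY$ for a fixed $Y$. A *benchmarked strategy* is defined in the same way, except that the record also contains the past values of $Z$, or equivalently the past stock returns.

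**Definition 2.2.** A strategy is an *equilibrium* if, after every record $H$, the current self cannot gain by replacing $X^H$ with another payoff in $\mathcal X(x_i)$ while the later selves follow the strategy.

Two strategies are identified if their payoffs agree almost surely after every record. When $H$ is given, $x$ denotes its last wealth level.

## 3 Dynamic programming equation for the sophisticated agent

The *continuation value* of a strategy is
$$W(H):=\mathbb E\sum_{j\ge0}\rho^{j+1}u(X_{i+j},X_{i+j+1}).$$
By (2.1), $|W(H)|\le bx^\alpha$ with $b:=K(\rho+q)/(1-q)$. Write $(H,y)$ for the record extended by $y$. Iteration shows that $W$ is the only Borel solution of
$$W(H)=\rho\,\mathbb E[u(x,X^H)+W(H,X^H)]\tag{3.1}$$
that is bounded by a multiple of $x^\alpha$. The strategy is an equilibrium if and only if each $X^H$ attains
$$V(H):=\sup_{X\in\mathcal X(x)}\mathbb E[u(x,X)+\beta W(H,X)].\tag{3.2}$$
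In that case
$$W(H)=\rho V(H)+(1-\beta)\rho\,\mathbb E[W(H,X^H)]=\frac\rho\beta\Big(V(H)-(1-\beta)\mathbb E[u(x,X^H)]\Big).\tag{3.3}$$
The same statements hold for benchmarked strategies, with $W(H,Z,X)$ in place of $W(H,X)$.

**Lemma 3.1.** *In every equilibrium, $ax^\alpha\le W(H)\le bx^\alpha$, where $a:=\rho a_0$.*

*Proof.* Let $w\geq 0$ be the least constant with $W(H)\ge-wx^\alpha$ for all $H$. Then $V(H)\ge(a_0-\beta we^{h\tau})x^\alpha$, and (3.3) gives $W(H)\ge(a-qw)x^\alpha$. Hence $w\le(qw-a)^+$, which forces $w=0$. ∎

## 4 A family of one-period optimization problems

Let $\mathcal F$ be the class of Borel functions $F$ on $[0,\infty)$ with $\theta y^\alpha-C\le F(y)\le C(1+y^\alpha)$ for some $\theta,C>0$. By Lemma 3.1, the objective $u(x,\cdot)+\beta W(H,\cdot)$ belongs to $\mathcal F$ in every track-record equilibrium. Define
$$\mathcal V(F,x):=\sup_{X\in\mathcal X(x)}\mathbb E[F(X)],\qquad\tilde F(z):=\sup_{y\ge0}\,(F(y)-zy),\qquad I_F:=-\tilde F'_+ .$$
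The function $\tilde F$ is finite and convex on $(0,\infty)$, with $\tilde F(0+)=\infty$. Thus $I_F$ is non-increasing and right-continuous, $I_F(0+)=\infty$, and
$$0\le I_F(z)\le 2\big(\tilde F(z/2)-\tilde F(z)\big)/z\le C'(z^{-1}+z^{-p}).\tag{4.1}$$

The cost $\mathbb E[ZI_F(\lambda Z)]$ is continuous in $\lambda$, by dominated convergence. It decreases from $\infty$ to $0$, and strictly so because $Z$ has full support. For $x>0$, let $\lambda_{F,x}$ be the point at which it equals $x$, and put $X_{F,x}:=I_F(\lambda_{F,x}Z)$.

We shall use the following fact.

$(*)$ *If $\tilde F$ is differentiable at $z$, every maximizing sequence for $F(y)-zy$ converges to $I_F(z)$.*

Indeed, such a sequence is bounded, and the negative of any limit point is a subgradient of $\tilde F$ at $z$.

**Lemma 4.1.** *We have $\mathcal V(F,x)\le\mathbb E[\tilde F(\lambda Z)]+\lambda x$ for every $\lambda>0$, with equality at $\lambda_{F,x}$. Any maximizer equals $X_{F,x}$ almost surely. If $F$ is continuous, then $X_{F,x}$ is a maximizer.*

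*Proof.* The inequality follows from $F(X)\le\tilde F(\lambda Z)+\lambda ZX$.

For equality, choose a sequence of points whose graph under $F$ is dense in the graph of $F$. For $\eta\in(0,1)$, let $y_\eta(z)$ be its first term with $F(y)-zy>\tilde F(z)-\eta$. This function is Borel and satisfies a bound of the form (4.1). By $(*)$, $y_\eta\to I_F$ almost everywhere as $\eta\to0$. For $\lambda>\lambda_{F,x}$, the payoff $y_\eta(\lambda Z)$ is therefore affordable when $\eta$ is small, and
$$\mathcal V(F,x)\ge\mathbb E[\tilde F(\lambda Z)]+\lambda\mathbb E[ZI_F(\lambda Z)].$$
Now let $\lambda\downarrow\lambda_{F,x}$.

A maximizer must almost surely maximize $F(y)-\lambda_{F,x}Zy$. The last two assertions then follow from $(*)$. ∎

**Lemma 4.2.** *Let $F_j\in\mathcal F$ have common constants, and let $x_j\to x>0$. Suppose that $\tilde F_j\to\Psi$ pointwise. Then $\mathcal V(F_j,x_j)$ converges, and $X_{F_j,x_j}$ converges almost surely, with a bound $C(Z^{-1}+Z^{-p})$. The limits depend only on $(\Psi,x)$. Every sequence with common constants has a subsequence whose conjugates converge pointwise.*

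*Proof.* By convexity, $I_{F_j}(z_j)\to-\Psi'(z)$ whenever $z_j\to z$ and $\Psi$ is differentiable at $z$. By (4.1), the cost functions converge to the cost function of $-\Psi'$, which is strictly decreasing from $\infty$ to $0$ as before. Hence the multipliers converge, and so do the payoffs and the dual values. The last assertion holds because the $\tilde F_j$ are convex and locally uniformly bounded. ∎

In the next lemma, functions of $N$ are regarded as functions of a real variable $n$.

**Lemma 4.3.** *Let $F_0,F_1\in\mathcal F$ satisfy $|F_1(y)-F_0(y)|\le\varepsilon y^\alpha$, and let $\lambda>0$. Put*
$$X_j':=I_{F_j}(\lambda Z),\qquad\Delta:=(\tilde F_1-\tilde F_0)(\lambda Z),\qquad M:=\max(X_0',X_1')^\alpha .$$
*Let $g:\mathbb R\to[0,L]$ be such that $e^{sn}g(n)$ is non-decreasing. Let $c\in[0,L]$ and $\psi:=(g-c)\varphi$. Then $|\Delta|\le\varepsilon M$, and*
$$\mathbb E[(g-c)\lambda Z(X_1'-X_0')]=\frac1s\int\Delta\,d\psi,\qquad\int M\,|d\psi|\le2L\,\mathbb E[M(|N|+s)].\tag{4.2}$$

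*Proof.* By $(*)$, $\tilde F_1\le\tilde F_0+\varepsilon I_{F_1}^\alpha$ almost everywhere, and hence everywhere by right-continuity. The same holds with the indices exchanged, so $|\Delta|\le\varepsilon M$.

The function $\Delta$ is locally Lipschitz and grows at most exponentially. Its derivative is $-s\lambda Z(X_1'-X_0')$ almost everywhere. Integration by parts gives the identity in (4.2).

The monotonicity hypothesis implies $dg\ge-sL\,dn$. Therefore
$$|dg|\le dg+2sL\,dn.\tag{4.3}$$
Moreover, since $\varphi(n)=-\int_{-\infty}^nt\varphi(t)\,dt$,
$$\int_{(-\infty,n)}\varphi\,dg=\varphi(n)g(n-)+\int_{-\infty}^ntg(t)\varphi(t)\,dt\le L\int_{-\infty}^n|t|\varphi(t)\,dt.\tag{4.4}$$
As $d\psi=\varphi\,dg-(g-c)n\varphi\,dn$, it follows that
$$|d\psi|\big((-\infty,n)\big)\le2L\int_{-\infty}^n(|t|+s)\varphi(t)\,dt .$$
Finally, $M$ is non-increasing and right-continuous, so each set $\{M>t\}$ has the form $(-\infty,n)$ with $n\in[-\infty,\infty]$. Integrating the last estimate over $t>0$ proves the inequality in (4.2). ∎

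For a continuous, concave, non-decreasing $f$ with $f(0)=0$, let
$$S_f(y,y'):=\int_0^1f'_+(y+t(y'-y))\,dt$$
be its chord slope. It is non-increasing in each argument, and $0\le S_f(y,y')\le f(y)/y$ for $y>0$.

**Theorem 4.4 (Lipschitz stability).** *Let $F_0,F_1\in\mathcal F$ satisfy $|F_1(y)-F_0(y)|\le\varepsilon y^\alpha$, and let $f$ be as above. Suppose that $I_{F_0}(z)>0$ and $f(I_{F_0}(z))\le LzI_{F_0}(z)$ for all $z>0$. Then*
$$\big|\mathbb E[f(X_{F_1,x})]-\mathbb E[f(X_{F_0,x})]\big|\le\Gamma Le^{h\tau}\varepsilon x^\alpha,\qquad\Gamma:=\frac{4(1+s)}{(1-\alpha)s}.$$

*Proof.* Write $X_j=X_{F_j,x}$. Let $\lambda$ be the larger of the two multipliers, and use the notation of Lemma 4.3. Then $X_j'\le X_j$, with equality for at least one $j$. Hence
$$\zeta:=(X_1-X_0)-(X_1'-X_0')$$
has constant sign. Since $X_0$ and $X_1$ both cost $x$, we have $\mathbb E[Z\zeta]=-\mathbb E[Z(X_1'-X_0')]$.

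Set $g:=S_f(X_0,X_1)/(\lambda Z)$. The hypothesis on $f$ gives $0\le g\le L$. Both payoffs are non-increasing in $n$, so $e^{sn}g(n)$ is non-decreasing. Because $\zeta$ has constant sign, $\mathbb E[gZ\zeta]=c\,\mathbb E[Z\zeta]$ for some $c\in[0,L]$. Therefore
$$\mathbb E[f(X_1)-f(X_0)]=\mathbb E[g\lambda Z(X_1-X_0)]=\mathbb E[(g-c)\lambda Z(X_1'-X_0')].$$
By Lemma 4.3, its absolute value is at most $2L\varepsilon s^{-1}\mathbb E[M(|N|+s)]$.

Now $M\le(X_0+X_1)^\alpha$ and $X_0+X_1\in\mathcal X(2x)$. Using (2.1), $\|N\|_{L^p}\le p$ and $\alpha p+1=p$, we obtain $\mathbb E[M(|N|+s)]\le2p(1+s)e^{h\tau}x^\alpha$. ∎

## 5 Solutions to the main problems

### 5.1 Existence

**Theorem 5.1.** *Under Assumptions 1 and 2, there is a stationary Markov equilibrium.*

*Proof.* Define $\ell_1,\ell_2,\dots$ by $D_i=\sum_{j=1}^i\ell_jD_{i-j}$ for $i\ge1$. Then $\ell_1>0$, and
$$\ell_{i+1}=\sum_{j=1}^i\ell_jD_{i-j}\Big(\frac{D_{i+1}}{D_i}-\frac{D_{i+1-j}}{D_{i-j}}\Big)\ge0$$
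by induction. This is Kaluza's lemma [13]. Summing the defining relation gives
$$\hat\ell:=\sum_{j\geq1}\ell_je^{h\tau j}=1-\Big(\sum_{j\geq0}D_je^{h\tau j}\Big)^{-1}<1 .$$
Put $b_0:=K(1+e^{h\tau})/(1-\hat\ell)$. We work in $C([0,\infty))$ with the topology of locally uniform convergence. Let $\mathcal G$ be the set of continuous $G$ with
$$\ell_1a_0y^\alpha\le G(y)\le\hat\ell b_0e^{-h\tau}y^\alpha .$$
For $G\in\mathcal G$, let $v_G(x)$ and $X_{x,G}$ be the value and the optimizer for the objective $u(x,\cdot)+G$ with budget $x$. Then $a_0x^\alpha\le v_G(x)\le b_0x^\alpha$. Put $P_Gf(x):=\mathbb E[f(X_{x,G})]$.

*Compactness.* Take any $G_k\in\mathcal G$ and $x_k\to x>0$. For fixed $z$, the suprema defining the conjugates of $u(x_k,\cdot)+G_k$ and $u(x,\cdot)+G_k$ can be restricted to a common bounded interval. The difference of these conjugates therefore tends to zero. By Lemma 4.2, along a subsequence, $v_{G_k}(x_k)$ and $v_{G_k}(x)$ have the same limit. Along the same subsequence, $X_{x_k,G_k}$ and $X_{x,G_k}$ have the same dominated almost sure limit.

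It follows that $\{v_G:G\in\mathcal G\}$ is equicontinuous at every $x>0$. Equicontinuity at zero follows from the bounds. The closed convex hull $\mathcal K_0$ of this family is thus compact.

Inductively, let $\mathcal K_j$ be the closed convex hull of $\{P_Gf:G\in\mathcal G,\ f\in\mathcal K_{j-1}\}$. Its elements lie between $0$ and $b_0e^{h\tau j}x^\alpha$. The same subsequence argument, now with $f_k\to f$ in $\mathcal K_{j-1}$, shows that $\mathcal K_j$ is compact.

*Fixed point.* On $\prod_{j\ge0}\mathcal K_j$ consider the map
$$(v_0,v_1,\dots)\mapsto(v_G,P_Gv_0,P_Gv_1,\dots),\qquad G:=\sum_{j\ge1}\ell_jv_{j-1}\in\mathcal G .$$
The function $G$ depends continuously on $(v_j)$. By Lemma 4.2 each coordinate of the image is pointwise continuous, hence continuous by compactness. The Schauder–Tychonoff theorem gives a fixed point.

At the fixed point, write $P=P_G$ and $\bar u(x)=\mathbb E[u(x,X_{x,G})]$. Then $v_j=P^jv_0$ and $v_0=\bar u+\sum_j\ell_jP^jv_0$. Since $\hat\ell<1$, this equation has only one solution bounded by a multiple of $x^\alpha$. By the definition of $\ell_j$, that solution is $v_0=\sum_{i\ge0}D_iP^i\bar u$. Hence
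$$G=\sum_{i\ge1}D_iP^{i-1}\bar u .$$
This is exactly the value that the current self assigns to terminal wealth when all later selves use the policy $x\mapsto X_{x,G}$. So the policy is a best reply to itself. It is jointly Borel, because the conjugate is jointly continuous in $(x,z)$ and the multiplier is continuous in $x$. ∎

### 5.2 Uniqueness

We consider two classes of rewards.

- **(U1)** $u(x,y)=x^\alpha u(1,y/x)$ for $x>0$.
- **(U2)** $u(x,y)-u(x,0)=f_1(x,y)-f_2(x,y)$, where each $f_j$ is concave in $y$ and $0\le f_j(x,y)\le Ky^\alpha$.

Class (U1) contains the S-shaped model. Class (U2) contains, for a suitable $K$, the utility of a management fee plus an incentive fee:
$$u(x,y)=v\big(c_1y+c_2(y-\gamma x)^+\big),\qquad c_1,c_2>0.$$
Here $v$ is any concave function lying between two positive multiples of the $\alpha$-th power. To see this, take $f_2=Cx^{\alpha-1}\min(y,\gamma x)$ with $C$ large.

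Under (U1), let $Y_B$ be the optimizer for $u(1,y)+\beta By^\alpha$ with budget one, and put
$$T(B):=\rho\,\mathbb E[u(1,Y_B)+BY_B^\alpha].$$
This is a continuous map of $[a,b]$ into itself. By (3.1) and (3.2), any fixed point $\hat B$ gives a periodic equilibrium with $W=\hat Bx^\alpha$. In the S-shaped model these are the equilibria of [8].

**Theorem 5.2.** *There is exactly one track-record equilibrium, and it is stationary Markov, in each of the following cases.*

1. *(U1) holds and*
$$1-\beta<\frac{\alpha(1-\alpha)}4\,\frac s{1+s}\,\big(e^{(\delta-h)\tau}-1\big).\tag{5.1}$$
*In this case the equilibrium is periodic.*

2. *(U2) holds and $2(1-\beta)\Gamma L<e^{(\delta-h)\tau}-1$, where*
$$L:=\frac K{\alpha\beta a}\Big(\frac{K+b}{(1-\alpha)\beta a}\Big)^{(1-\alpha)/\alpha}.$$

*In each case the inequality holds for all $\beta$ sufficiently close to one.*

*Proof.* Let $W_0$ be the continuation value of a periodic equilibrium in case 1, and of a stationary Markov equilibrium in case 2. Let $W_1$ belong to any track-record equilibrium. Put
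$$\varepsilon:=\sup_{H:\,x>0}|W_1(H)-W_0(H)|/x^\alpha<\infty .$$
By Lemma 4.1, it suffices to prove $\varepsilon=0$.

Fix $H$ and set $F_j:=u(x,\cdot)+\beta W_j(H,\cdot)$. Then $|F_1-F_0|\le\beta\varepsilon y^\alpha$. The equilibrium payoffs are $X_j=X_{F_j,x}$, and their values satisfy $|V_1-V_0|\le\beta\varepsilon e^{h\tau}x^\alpha$.

*Case 1.* Here $W_0=\hat Bx^\alpha$ with $\hat B>0$. Since $u$ is non-decreasing, $F_0(y)-zy$ is strictly increasing for $y<(\alpha\beta\hat B/z)^p$. Hence
$$I_{F_0}(z)\ge(\alpha\beta\hat B/z)^p.\tag{5.2}$$
Theorem 4.4 therefore applies to $f(y)=\hat By^\alpha$ with $L=1/(\alpha\beta)$. The first identity in (3.3) gives
$$W_1(H)-W_0(H)=\rho(V_1-V_0)+(1-\beta)\rho\,\mathbb E[W_1(H,X_1)-f(X_1)]+(1-\beta)\rho\,\mathbb E[f(X_1)-f(X_0)].\tag{5.3}$$
The first two terms together are at most $q\varepsilon x^\alpha$ in absolute value. Consequently
$$\varepsilon\le q\big(1+(1-\beta)\Gamma/\alpha\big)\varepsilon,$$
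and (5.1) says that the coefficient is less than one.

*Case 2.* We have $\beta ay^\alpha\le F_0(y)-F_0(0)\le(K+b)y^\alpha$. The lower bound gives the first inequality below, and the upper bound with $(*)$ gives the second:
$$(1-\alpha)\beta a\,(\alpha\beta a/z)^{\alpha p}\le\tilde F_0(z)-F_0(0)\le(K+b)I_{F_0}(z)^\alpha .$$
Thus $I_{F_0}(z)>0$ and $KI_{F_0}(z)^{\alpha-1}\le Lz$. A non-negative concave function on $[0,\infty)$ is non-decreasing, so Theorem 4.4 applies to both $f_j(x,\cdot)$. The second identity in (3.3) then gives $\varepsilon\le q(1+2(1-\beta)\Gamma L)\varepsilon$. ∎

### 5.3 The sharp threshold

We now turn to the S-shaped model. Put $F^\theta(y):=U(y-\gamma)+\theta y^\alpha$, and let $\bar F^\theta$ be its least concave majorant.

For $\theta>0$, the function $F^\theta$ is strictly concave near zero, then convex up to $\gamma$, and then strictly concave. We use the following facts [8, Lemma 4.1 and Corollary A.6]:

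- $\bar F^\theta>F^\theta$ exactly on an interval $(y_-(\theta),y_+(\theta))$, where $0<y_-(\theta)<\gamma<y_+(\theta)$.
- On this interval $\bar F^\theta$ is affine, with slope $m(\theta)>0$.
- $(F^\theta)''<0$ on $(0,y_-(\theta)]\cup[y_+(\theta),\infty)$.
- The functions $y_\pm(\theta)$ and $m(\theta)$ are continuous.

Fix $\alpha,k,\gamma,r,\tau,\delta$ with $\delta>\alpha r$, and put $R:=e^{r\tau}$. The map $\theta\mapsto\rho\bar F^\theta(R)$ is a contraction with modulus $\rho R^\alpha<1$. Let $A$ be its fixed point. Then $A>0$ if $\bar F^0(R)>0$.

**Assumption 3.** $\bar F^0(R)>0$ and $y_-(A)<R<y_+(A)$.

This says that the agent gambles even without a risk premium. It holds when $\gamma=R$, because $U$ has infinite slope at zero. It also implies Assumptions 1 and 2 for small $s$, as shown in the appendix.

Write $y_\pm=y_\pm(A)$ and $m=m(A)$. Define
$$Y_*:=y_+1_{\{N<n_*\}}+y_-1_{\{N\ge n_*\}},$$
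where $n_*\in\mathbb R$ is determined by $\mathbb E[Y_*]=R$. Set
$$\Xi:=\frac Am\Big(\alpha Y_*^{\alpha-1}-\frac{y_+^\alpha-y_-^\alpha}{y_+-y_-}\Big),\qquad\Lambda(\kappa):=\rho\,\mathbb E\Big[Y_*^\alpha\big(1+2(\kappa\,\Xi N-1)^+\big)\Big].$$
Jensen's inequality gives $\Lambda(0)\le\rho R^\alpha<1$. The variable $\Xi N$ is unbounded above, so $\Lambda$ is continuous and strictly increasing to infinity. Let $\kappa^*\in(0,\infty)$ be the unique solution of
$$\Lambda(\kappa^*)=1.$$

**Theorem 5.3.** *In the S-shaped model, suppose that Assumption 3 holds. Consider a sequence of parameters $(s,\beta)$ with $s\to0$ and $(1-\beta)/s\to\kappa\in[0,\infty)$.*

1. *If $\kappa<\kappa^*$, then eventually there is exactly one track-record equilibrium, and it is periodic.*
2. *If $\kappa>\kappa^*$, then eventually there is a continuum of track-record equilibria. Their initial continuation values, at unit wealth, cover a non-degenerate interval.*

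The proof is in Appendix A. In particular, the linear dependence on $s$ in (5.1) cannot be improved as $s\to0$.

### 5.4 Benchmarked strategies

**Theorem 5.4.** *Consider the S-shaped model under Assumptions 1 and 2, with any $\beta\in(0,1)$, and fix a periodic equilibrium. There is a continuum of benchmarked equilibria with distinct outcomes. Along the path of each one, every self is strictly better off than in the periodic equilibrium at the same positive wealth.*

*Proof.* Let the periodic equilibrium have constant $\hat B$. Put $F=F^{\beta\hat B}$, and write its return as $Y_0=I_F(\lambda Z)$. Choose a compact interval $J\subset(0,\infty)$ whose interior contains the jump point of $z\mapsto I_F(\lambda z)$.

Because of the jump, $Y_0^{\alpha-1}$ is not proportional to $Z$ on $\{Z\in J\}$. So there is a bounded function $\chi$ of $Z$, vanishing outside $J$, with
$$\mathbb E[Z\chi]=0,\qquad\mathbb E[Y_0^{\alpha-1}\chi]>0 .$$
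For small $t>0$, the payoff $Y_t:=Y_0+t\chi$ is positive and costs one. On $\{Z\in J\}$, the values of $Y_0$ stay in a compact subset of $(0,\infty)\setminus\{\gamma\}$, and $F'(Y_0)=\lambda Z$. Taylor's formula gives
$$\big|F(Y_t)-\lambda ZY_t-\tilde F(\lambda Z)\big|\le Ct^2Y_t^\alpha .$$

Repeating $Y_t$ forever has continuation value $B_tx^\alpha$, where $B_t:=\rho\mathbb E[U(Y_t-\gamma)]/(1-\rho\mathbb E[Y_t^\alpha])$. We have
$$(1-\rho\mathbb E[Y_t^\alpha])(B_t-\hat B)=\rho\,\mathbb E[F(Y_t)-F(Y_0)]+(1-\beta)\rho\hat B\,\mathbb E[Y_t^\alpha-Y_0^\alpha]=c't+O(t^2)$$
with $c'>0$. Hence $\beta(B_t-\hat B)>Ct^2$ for all small $t>0$.

Consider the following rule. Choose the return $Y_t$ as long as each past return has equaled $Y_t$ evaluated at that period's $Z$. Otherwise follow the periodic equilibrium.

Before any violation, and at unit wealth, the current self maximizes the expectation of
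$$F(y)+\beta(B_t-\hat B)y^\alpha1_{\{y=Y_t\}}.$$
Subtract $\lambda Zy$. The result is at most $\tilde F(\lambda Z)$ when $y\ne Y_t$, and is strictly larger than $\tilde F(\lambda Z)$ when $y=Y_t$. Since $Y_t$ costs one, it is optimal. Its value exceeds $\mathbb E[\tilde F(\lambda Z)]+\lambda$, which is the value in the periodic equilibrium. ∎

## 6 Discussion of the main results

Theorems 5.2 and 5.4 apply to the same agent when (5.1) holds in the S-shaped model. If that agent remembers only their own wealth, no personal rule works, however long the memory. If they can also compare each return with the market, a simple rule improves the position of every self. The risk premium makes the agent choose a widely dispersed payoff, and a track record cannot tell luck from a lapse. This resembles the failure of cooperation under noisy monitoring [20], except that here the agent chooses the noise.

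The function $\Lambda$ shows where self-control comes from. Its value $\Lambda(0)$ is the ordinary discounted growth factor of the portfolio. The remainder comes from the event $\{\kappa\,\Xi N>1\}$, which consists of unusually large gains and unusually deep losses. The rule constructed in the appendix attains its highest value by punishing these two tails. They are the outcomes that most strongly suggest excessive gambling. The use of tail outcomes as evidence is familiar from moral hazard [17].

Where uniqueness holds in the S-shaped model, the conclusions of [8] about the sophisticated agent hold for every track-record equilibrium. In particular, the uniqueness of the periodic equilibrium conjectured there for $A_{\rm myopic}>0$ is true under (5.1), for all $k$ and $\gamma$ in that case. We make no claim about this conjecture outside our uniqueness regions.

## 7 Concluding remarks

Equilibria in periodic portfolio selection exist well beyond the scale-invariant case. Whether a track record can enforce self-control depends on the size of the present bias relative to the Sharpe ratio. The constant in (5.1) is conservative, and the exact threshold is known only as $s\to0$. The critical case $\kappa=\kappa^*$, the exact boundary at a fixed Sharpe ratio, and track-record equilibria with a negative one-period value are not treated here.

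## Appendix A. Proof of Theorem 5.3

All limits are taken along the given sequence, so $\beta\to1$ and $q\to\rho R^\alpha<1$. The budget is one and is omitted from the notation. Write $I^\theta:=I_{F^\theta}$. The multipliers below stay in a compact subset of $(0,\infty)$. By (4.1), all payoffs are therefore bounded by $Ce^{C|N|}$, which justifies dominated convergence.

### Step 1. The periodic equilibrium

Lemma 4.1 and Jensen's inequality give, with $\lambda=\lambda_{F^\theta}$ and $\theta\ge0$,
$$\mathcal V(F^\theta)\ge\tilde F^\theta(\lambda/R)+\lambda\ge\bar F^\theta(R).$$
Thus Assumption 1 holds with $a_0=\bar F^0(R)$. The interval $[a,b]$ stays in a compact subset of $(0,\infty)$.

For any fixed $\lambda>0$, Lemma 4.1 also gives $\limsup\mathcal V(F^\theta)\le\tilde F^\theta(\lambda/R)+\lambda$. Minimizing over $\lambda$ yields $\mathcal V(F^\theta)\to\bar F^\theta(R)$. The convergence is locally uniform in $\theta$, since these functions are uniformly Lipschitz.

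Choose a periodic equilibrium for each term of the sequence. By (3.3), $\hat B=\rho\mathcal V(F^{\beta\hat B})+O(1-\beta)$. Every limit point of $\hat B$ is therefore a fixed point of $\theta\mapsto\rho\bar F^\theta(R)$. Hence $\hat B\to A$.

### Step 2. Limits of optimal payoffs

Suppose that $\theta\to A$, and that $F$ is Borel with $|F-F^\theta|\le\varepsilon y^\alpha$ and $\varepsilon\to0$. By $(*)$ and the continuity of $F^\theta$, the point $y=I_F(z)$ satisfies
$$F^\theta(y)+\varepsilon y^\alpha-zy\ge\tilde F(z).$$
This extends to every $z$, and to $y=I_F(z-)$, by taking one-sided limits. Consequently, if $z\to z_\infty>0$, every limit point of $I_F(z)$ or $I_F(z-)$ maximizes $F^A(y)-z_\infty y$. In particular,
$$\text{if }z\to m,\text{ all limit points of }I_F(z)\text{ and }I_F(z-)\text{ lie in }\{y_-,y_+\}.\tag{A.1}$$

For fixed $\lambda\neq Rm$, the cost $\mathbb E[ZI_F(\lambda Z)]$ tends to $I^A(\lambda/R)/R$. By Assumption 3, this is greater than one if $\lambda<Rm$ and less than one if $\lambda>Rm$. Thus $\lambda_F\to Rm$.

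By (A.1), the distance from $X_F$ to $\{y_-,y_+\}$ tends to zero pointwise. The budget constraint gives $\mathbb E[X_F]\to R$. Since $y^\alpha$ agrees with an affine function on $\{y_-,y_+\}$, we obtain
$$\mathbb E[X_F^\alpha]\to\mathbb E[Y_*^\alpha].\tag{A.2}$$

Now assume in addition that $\varepsilon=o(s)$. Fix $t\neq0$. The averages of $I_F$ and $I^\theta$ over the interval between $m(\theta)$ and $m(\theta)e^{st}$ are difference quotients of the conjugates. They therefore differ by $O(\varepsilon/s)=o(1)$. Monotonicity and (A.1) give
$$I_F(m(\theta)e^{st})\to y_+\quad(t<0),\qquad I_F(m(\theta)e^{st})\to y_-\quad(t>0).\tag{A.3}$$
The convergence is uniform for $t$ in compact subsets of $\mathbb R\setminus\{0\}$.

Define $n_F$ by $\lambda_FZ=m(\theta)e^{s(N-n_F)}$. For fixed $n$, the cost of $I_F(m(\theta)e^{s(N-n)})$ tends to
$$\big(y_+\mathbb P(N<n)+y_-\mathbb P(N\geq n)\big)/R.$$
This is strictly increasing in $n$ and equals one at $n_*$. Hence $n_F\to n_*$.

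### Step 3. A first-order expansion

Let $B\to A$ and $\theta=\beta B$. Let $W$ be Borel with
$$|W(y)-By^\alpha|\le\varepsilon y^\alpha,\qquad 0<\varepsilon=o(s).$$
Put $F_0=F^\theta$ and $F_1=U(\cdot-\gamma)+\beta W$. Write $X_j,\lambda_j,n_j,V_j$ for the payoffs, multipliers, constants $n_{F_j}$ and values. Suppose that $X_1$ attains $V_1$, and define
$$\mathcal TW:=\rho\,\mathbb E[U(X_1-\gamma)+W(X_1)].$$
With $f(y):=\theta y^\alpha$, the computation in (5.3) gives
$$\mathcal TW-T(B)=\rho(V_1-V_0)+\rho\frac{1-\beta}\beta\,\mathbb E[f(X_1)-f(X_0)]+o(\varepsilon).\tag{A.4}$$

We use Lemma 4.3 with $\lambda=\lambda_1$, so that $X_1'=X_1$ and $X_0'=I^\theta(\lambda_1Z)$. By Lemma 4.1,
$$\mathbb E[\Delta(N)]\le V_1-V_0\le\mathbb E[\Delta(N+n_1-n_0)].$$
We have $|\Delta(n)|\le C\varepsilon e^{C|n|}$ and $n_1-n_0\to0$. Shifting the Gaussian density shows that $V_1-V_0=\mathbb E[\Delta(N)]+o(\varepsilon)$.

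Next, put
$$g:=\frac{S_f(X_0',X_1)}{\lambda_1Z},\qquad c:=\frac{\mathbb E[f(X_0)-f(X_0')]}{\lambda_1\mathbb E[Z(X_0-X_0')]},\qquad c_*:=\frac{A(y_+^\alpha-y_-^\alpha)}{m(y_+-y_-)}.$$
If $\lambda_0=\lambda_1$, take $c=c_*$. By (5.2), $g$ and $c$ lie in $[0,L]$ with $L=1/\alpha$. Also, $e^{sn}g(n)$ is non-decreasing. Since $X_0$ and $X_1$ have the same cost,
$$\mathbb E[f(X_1)-f(X_0)]=\mathbb E[(g-c)\lambda_1Z(X_1-X_0')].$$
Substituting (4.2) into (A.4) gives
$$\mathcal TW-T(B)=\rho\int\Delta\,d\nu+o(\varepsilon),\qquad d\nu:=\big(1-\kappa'(g-c)n\big)\varphi\,dn+\kappa'\varphi\,dg,\tag{A.5}$$
where $\kappa':=(1-\beta)/(\beta s)\to\kappa$.

By Step 2, both $X_0'$ and $X_1$ converge to $Y_*$ for $n\ne n_*$. Hence
$$g\to g_*:=\alpha AY_*^{\alpha-1}/m .$$
Write $g_\pm:=\alpha Ay_\pm^{\alpha-1}/m$ for the two values of $g_*$.

We claim that $c\to c_*$. Put $J(t):=I^\theta(m(\theta)e^{st})$ and
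$$P(n):=\int f(J(t))\varphi(t+n)\,dt,\qquad Q(n):=\int J(t)\varphi(t+n-s)\,dt.$$
When $\lambda_0\ne\lambda_1$,
$$c=\frac R{\lambda_1}\,\frac{P(n_0)-P(n_1)}{Q(n_0)-Q(n_1)} .$$
Differentiate under the integrals and use (A.3). Locally uniformly,
$$P'\to A(y_+^\alpha-y_-^\alpha)\varphi,\qquad Q'\to(y_+-y_-)\varphi .$$
The claim follows from Cauchy's mean value theorem and $\lambda_1\to Rm$. In particular, $g-c\to\Xi$ almost everywhere.

### Step 4. Uniqueness for $\kappa<\kappa^*$

Suppose that, along a subsequence, there is a track-record equilibrium different from the chosen periodic one. Let
$$\varepsilon:=\sup_{H:\,x>0}|W(H)/x^\alpha-\hat B|>0 .$$
Choose a record at which the deviation is at least $(1-s)\varepsilon$. Rescale its continuation function to $W(y):=W(H,xy)/x^\alpha$. By (5.3),
$$(1-s)\varepsilon\le|\mathcal TW-\hat B|\le q\varepsilon+(1-\beta)\rho\hat B\,\big|\mathbb E[X_1^\alpha-X_0^\alpha]\big| .$$
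This first gives $\varepsilon=O(s)$. Then (A.2) improves it to $\varepsilon=o(s)$.

Step 3 now applies with $B=\hat B$. Since $|\Delta|\le\varepsilon M$, it yields
$$1\le\rho\limsup\int M\,|d\nu|.\tag{A.6}$$
By (4.3) and dominated convergence,
$$\int M\,|d\nu|\le\mathbb E\big[Y_*^\alpha|1-\kappa\,\Xi N|\big]+\kappa'\int M\varphi\,dg+o(1).\tag{A.7}$$

To estimate the last integral, write $\{M>t\}=(-\infty,n(t))$. Then
$$\int M\varphi\,dg=\int_0^\infty K_t\,dt,\qquad K_t:=\int_{(-\infty,n(t))}\varphi\,dg .$$
By (4.4), $K_t\le L\,\mathbb E[|N|;\,Ce^{C|N|}>t]$, which is integrable in $t$. The identity in (4.4) gives the following limits.

- If $t<y_-^\alpha$, then $n(t)\to\infty$ and $K_t\to\varphi(n_*)(g_--g_+)$.
- If $t>y_+^\alpha$, then $n(t)\to-\infty$ and $K_t\to0$.
- If $y_-^\alpha<t<y_+^\alpha$, then $n(t)\to n_*$. By (A.1), the left limits of $X_0'$ and $X_1$ at $n(t)$ accumulate only at $y_\pm$. The larger one is at least $t^{1/\alpha}$, so it tends to $y_+$. The chord slope is non-increasing in each argument, and hence $\limsup g(n(t)-)\le c_*$. Therefore $\limsup K_t\le\varphi(n_*)(c_*-g_+)$.

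The reverse Fatou lemma gives
$$\limsup\int M\varphi\,dg\le\varphi(n_*)\big[y_-^\alpha(g_--c_*)+y_+^\alpha(c_*-g_+)\big]=\mathbb E[Y_*^\alpha\,\Xi N].$$
Insert this into (A.7) and use $|1-w|+w=1+2(w-1)^+$. Then (A.6) becomes $1\le\Lambda(\kappa)$, which contradicts $\kappa<\kappa^*$. This proves part 1.

### Step 5. A continuum for $\kappa>\kappa^*$

Since $\Lambda(\kappa)>1$, we can approximate $Y_*^\alpha1_{\{\kappa\Xi N>1\}}$ by a function $\chi(N-n_*)$ with the following properties:

- $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ and $\chi\ge0$.
- $\chi<y_+^\alpha$ on $(-\infty,0)$ and $\chi<y_-^\alpha$ on $(0,\infty)$.
- The constant $\Lambda_\chi:=\rho\,\mathbb E[Y_*^\alpha]+2\rho\,\mathbb E[\chi(N-n_*)(\kappa\,\Xi N-1)]$ is greater than one.

Put $\eta:=s^3$. For each choice of sign, let $B_\pm:=\hat B\pm\eta$, $\theta:=\beta B_\pm$, and
$$\Psi(z):=\tilde F^\theta(z)\mp2\beta\eta\,\chi\big(s^{-1}\log(z/m(\theta))\big).$$
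On the support of the perturbation, $I^\theta$ is close to $y_-$ or $y_+$. There $(\tilde F^\theta)''=1/|(F^\theta)''(I^\theta)|$ is bounded away from zero. The perturbation has second derivative $O(\eta/s^2)=O(s)$. Thus $\Psi$ is eventually convex, and it equals $\tilde F^\theta$ near $m(\theta)$.

Define
$$G(y):=\inf_{z>0}(\Psi(z)+zy),\qquad W_\pm(y):=B_\pm y^\alpha+\big(G(y)-\bar F^\theta(y)\big)/\beta .$$
We have $\bar F^\theta(y)=\inf_{z>0}(\tilde F^\theta(z)+zy)$. Comparing the two infima at their minimizers shows that
$$0\le\mp\big(G(y)-\bar F^\theta(y)\big)\le2\beta\eta\,\chi(t),$$
where $m(\theta)e^{st}$ is one of those minimizers. If $\chi(t)>0$, then $y$ is uniformly close to $y_+$ for $t<0$ and to $y_-$ for $t>0$. This follows from (A.3), since $-\Psi'$ is monotone and equals $I^\theta$ outside the support of the perturbation. Hence $\chi(t)\le y^\alpha$ eventually, and $G=\bar F^\theta$ near zero. So $W_\pm$ is continuous, and
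$$(\hat B-\eta)y^\alpha\le W_\pm(y)\le(\hat B+\eta)y^\alpha.\tag{A.8}$$

The objective $F_1=U(\cdot-\gamma)+\beta W_\pm$ equals $F^\theta+G-\bar F^\theta$. It is at most $G$, with equality outside $(y_-(\theta),y_+(\theta))$. For $z\ne m(\theta)$, the point $-\Psi'(z)$ lies outside that interval. It follows that $\tilde F_1=\Psi$.

Apply Step 3 with $B=B_\pm$ and $\varepsilon=2\eta$. Here $\Delta(n)=\mp2\beta\eta\,\chi(n-n_1)$. The limit $g_*$ is constant on each side of $n_*$, and $\chi$ vanishes near zero. Integration by parts therefore gives $\int\chi(n-n_1)\varphi\,dg\to0$. By (A.5),
$$\pm\big(\mathcal TW_\pm-T(B_\pm)\big)=2\eta\rho\,\mathbb E[\chi(N-n_*)(\kappa\,\Xi N-1)]+o(\eta).\tag{A.9}$$

For $B'>B>0$, comparison of the two optimizers gives
$$\mathbb E[Y_{B'}^\alpha]\ge\mathbb E[Y_B^\alpha],\qquad\mathcal V(F^{\beta B'})\ge\mathcal V(F^{\beta B})+\beta(B'-B)\mathbb E[Y_B^\alpha].$$
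By (3.3), $T(B')-T(B)\ge\rho(B'-B)\mathbb E[Y_B^\alpha]$. Combining this with (A.2) and (A.9), we obtain
$$\pm(\mathcal TW_\pm-\hat B)\ge(\Lambda_\chi-o(1))\eta>\eta$$
for all sufficiently late terms of the sequence. Fix such a term.

Let $W_t:=(1-t)W_-+tW_+$ for $t\in[0,1]$. By Lemma 4.2, $t\mapsto\mathcal TW_t$ is continuous. For each $v\in[\hat B-\eta,\hat B+\eta]$, there is therefore a least $t(v)$ with $\mathcal TW_{t(v)}=v$. The function $t(v)$ is monotone, hence Borel. Let $Y^v$ be the optimizer for $U(\cdot-\gamma)+\beta W_{t(v)}$.

Choose any $v_0\in[\hat B-\eta,\hat B+\eta]$. Along a track record, set
$$v_{i+1}:=y^{-\alpha}W_{t(v_i)}(y),\qquad y:=x_{i+1}/x_i,$$
with $v_{i+1}:=\hat B$ if $x_ix_{i+1}=0$. By (A.8), all $v_i$ stay in the same interval.

The strategy $X^H:=x_iY^{v_i}$ satisfies (3.1) with $W(H)=v_ix_i^\alpha$, and it attains (3.2) after every record. It is thus a track-record equilibrium with initial continuation value $v_0x_0^\alpha$. Since $v_0$ was arbitrary, part 2 follows. ∎
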